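# Each Dimension Halves the Convergence Exponent of Greedy Gradient-Norm Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**—A common way to choose devices in federated learning, or tasks in continual learning, is to take those with the largest gradient or update norm. Existing guarantees for this rule require gradient alignment, good conditioning, or exact local minimization. We determine its worst-case last-iterate error without these conditions. For consistent least squares in dimension $d\ge2$, the error after $K$ rounds with a constant stepsize is $\Theta(K^{-1/2^{d-1}})$, whereas uniform sampling achieves $O(1/K)$ in every dimension. The result covers every predetermined schedule of stepsizes at most $1/L$, with $K$ replaced by the normalized sum of the stepsizes. When one device is selected per round, the upper and lower bounds match up to absolute constants. In particular, the error can remain constant in dimension $O(\log\log K)$, with two samples per device, no noise, and no ties. For general smooth convex losses with a common minimizer, we show that the exponent is $2^{-\Theta(d)}$. The least-squares exponent persists under local steps, proximal updates, and meta-gradients.

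## I. Introduction

When only a few devices can upload in each round, a server must decide which updates to use. A natural score is the norm of the local gradient. It costs one scalar to report, and a larger norm certifies a larger one-round decrease in the distance to a common solution. Selecting the largest scores has been proposed for wireless and federated learning [1], [2]. In continual learning, the same rule is called the maximum-distance task ordering [3].

The behavior of this rule over many rounds is poorly understood, even when a single model fits all the data. In that setting, the last iterate of uniform sampling has error $O(1/K)$ on least squares and $O(\log^3K/K)$ on smooth convex losses, in any dimension [4], [5]. Greedy selection is biased and depends on the current model, so those analyses do not apply. To our knowledge, it has been open whether its last iterate has any rate independent of conditioning, apart from the case of exact projections.

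We settle this question. A rate exists in every fixed dimension, but on least squares it is $K^{-1/2}$ in dimension two, $K^{-1/4}$ in dimension three, $K^{-1/8}$ in dimension four, and so on. Our contributions are as follows.

- We prove that the scores can rebound after becoming small by at most one square root per dimension. This gives the upper bound for least squares.
- For every predetermined schedule, we construct a least-squares instance that attains this rate. Hence no dimension-free rate exists, and the number of rounds needed to guarantee a small constant error is doubly exponential in $d$.
- We extend the doubly exponential upper bound to smooth convex losses, using a geometric lemma about sequences that keep approaching their own past.
- We show that the least-squares exponent is unchanged under several standard local solvers.

Sections II and III give the background and the setting. Section IV treats least squares, Section V convex losses, and Section VI local solvers. Section VII concludes. The appendices contain the full proofs.

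## II. Related Work

Amiri *et al.* [1] schedule wireless devices by the norms of their updates. Marnissi *et al.* [2] analyze the rule studied here. They bound the average squared gradient norm, assuming that the selected gradient is aligned with the global gradient up to a small residual. Cho *et al.* [6] rank devices by loss instead, and Chen *et al.* [7] use update norms for unbiased random sampling. For linear systems, greedy Kaczmarz rules have linear rates that depend on the conditioning of the data [8].

The closest work is that of Tsipory *et al.* [3], who ask whether greedy orderings outperform random ones. When every selected regression task is solved exactly and repetitions are allowed, they prove a dimension-free $O(K^{-1/3})$ bound for the maximum-distance ordering. Under random orderings, regularization or a finite step budget gives optimal or nearly optimal rates [9]. Section VI shows that either modification, at any fixed strength, destroys every dimension-free guarantee for the maximum-distance ordering. Dimension also matters for the last iterate of the subgradient method, but there it affects only logarithmic factors [10].

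Our proofs use several known ideas. Taking a past iterate as a comparator is standard in last-iterate analysis [11]. Prescribing a trajectory and then finding functions that generate it is the viewpoint of performance estimation [12]. Slow rotations that lose little norm underlie the counterexamples in [13], [14]. Those constructions choose the order of the operators freely, whereas ours must make the greedy rule produce the order.

## III. Preliminaries and Assumptions

**Table I. Key Notations**

| Notation | Meaning |
|---|---|
| $n$, $m$ | Numbers of devices and of selected devices |
| $d$, $K$ | Model dimension and number of rounds |
| $\beta_t$, $\Lambda$ | Stepsize and effective horizon |
| $\mathcal S_t$, $g_t$ | Selected set and its mean gradient |
| $N(x)$ | Mean of the $m$ largest gradient norms at $x$ |
| $\kappa$ | $\min\{m,d\}$ |

### A. Learning Problem

Device $i\in\{1,\dots,n\}$ has a loss $f_i:\mathbb R^d\to\mathbb R$, and the objective is $F=\frac1n\sum_i f_i$. Vector norms are Euclidean and matrix norms are spectral. Throughout, $d\ge2$.

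### B. Greedy Algorithm

In round $t=0,\dots,K-1$, the server selects a set $\mathcal S_t$ of $m$ devices with the largest values of $\|\nabla f_i(x_t)\|$. Ties are broken arbitrarily. It then sets

$$
x_{t+1}=x_t-\beta_tg_t,\qquad g_t=\frac1m\sum_{i\in\mathcal S_t}\nabla f_i(x_t).\tag{1}
$$

Thus, at $x=x_t$, the set $\mathcal S_t$ attains the maximum in

$$
N(x):=\max_{|\mathcal S|=m}\frac1m\sum_{i\in\mathcal S}\|\nabla f_i(x)\|.
$$

### C. Assumptions

**Assumption 1 (Smoothness).** Every $f_i$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2 (Interpolation).** The losses have a common minimizer $x^\star$ with $\|x_0-x^\star\|\le R$.

**Assumption 3 (Stepsizes).** The stepsizes satisfy $0<\beta_t\le1/L$. They are fixed in advance and may depend on $K$, $d$, and $m$.

After translating and rescaling, we take $L=R=1$, $x^\star=0$, and $f_i(0)=0$. All errors below are therefore in units of $LR^2$. Define

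$$
\Lambda:=\max\Big\{1,\sum_{t<K}\beta_t\Big\}.
$$

A *least-squares instance* has $f_i(x)=\frac12x^\top A_ix$ with $0\preceq A_i\preceq I$. A matrix of rank at most two corresponds to a device with two samples.

For given $m$, $K$, and stepsizes, let $\mathcal E_{\rm ls}(d)$ be the supremum of $F(x_K)$ over all $n\ge m$, all least-squares instances in $\mathbb R^d$, and all runs of (1). Define $\mathcal E_{\rm cvx}(d)$ in the same way over all instances satisfying Assumptions 1 and 2.

**Lemma 1.** *We have $N(x)\le\|x\|$ and $F(x)\le\|x\|N(x)$. Along any run,*

$$
\|x_{t+1}\|^2\le\|x_t\|^2-\beta_tN(x_t)^2,\qquad N(x_{t+1})\le2N(x_t).
$$

*In particular, $N(x_s)\le\Lambda^{-1/2}$ for some $s<K$.*

*Sketch of Proof.* Apply co-coercivity and telescope. See Appendix A. ∎

Some iterate therefore has small scores. The last-iterate rate depends on how much the scores can grow afterwards.

## IV. The Exact Rate for Least Squares

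### A. Upper Bound

On a least-squares instance, $N$ is a seminorm. Choose an orthonormal basis $v_1,\dots,v_d$ successively, letting $v_j$ maximize $N$ over unit vectors orthogonal to $v_1,\dots,v_{j-1}$. Put $\sigma_j=N(v_j)$, so that $1\ge\sigma_1\ge\dots\ge\sigma_d\ge0$.

Let $P_j$ be the orthogonal projection onto $\operatorname{span}\{v_1,\dots,v_j\}$, with $P_0=0$, and let $Q_j=I-P_j$. Finally, set

$$
\nu:=\max_{|\mathcal S|=m}\frac1m\sum_{i\in\mathcal S}\|A_i\|.
$$

**Lemma 2.** *For all $x$ and $1\le j\le d$, we have $\sigma_j\|P_jx\|\le2^jN(x)$. Moreover, $\sigma_1\le\nu\le\min\{1,\kappa\sigma_1\}$.*

*Sketch of Proof.* By the maximality of $v_j$, removing the coordinates in order at most doubles $N$ each time. See Appendix B. ∎

Suppose that $N(x_s)\le\delta$ for some $\delta\in(0,1]$, and define

$$
M_j:=\max\Big\{\delta,\ \max_{s\le t\le K}N(Q_jx_t)\Big\},\qquad 0\le j<d.
$$

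**Lemma 3.** *If $1\le j<d$ and $\sigma_j>0$, then*

$$
\|P_jx_t\|\le\frac{4^{j+2}\,\nu M_j}{\sigma_j^2}\qquad\text{for } s\le t\le K.
$$

*Sketch of Proof.* The remaining coordinates push $P_jx_t$ with a force of at most $M_j$. Once $P_jx_t$ is large, the selected devices contract it at a rate of at least $\sigma_j^2/(2^{2j+3}\nu)$. See Appendix C. ∎

Coordinate $j$ thus contributes at most $\min\{\sigma_j,4^{j+2}M_j/\sigma_j\}\le2^{j+2}\sqrt{M_j}$ to the score. This bound does not depend on $\sigma_j$.

**Theorem 1.** *On a least-squares instance, if $N(x_s)\le\delta$ with $\delta\in(0,1]$, then $N(x_t)\le2^{19}\kappa\,\delta^{1/2^{d-2}}$ for $s\le t\le K$. Consequently,*

$$
\mathcal E_{\rm ls}(d)\le2^{19}\kappa\,\Lambda^{-1/2^{d-1}}.
$$

*Sketch of Proof.* Bound $M_{d-1},\dots,M_0$ in turn. Coordinates $d$ and $1$ cost only multiplicative factors, and each of the others costs a square root. See Appendix D. ∎

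### B. Lower Bound

We now show that all these square roots can occur in a single run. Let $D=d-1$ and write $x=(\xi,z)\in\mathbb R\times\mathbb R^D$. In this subsection, the numbers $\sigma_j$ are design parameters:

$$
\varepsilon=\Lambda^{-1/2^D},\qquad
\sigma_j=4^{-j-9}\varepsilon^{2^{j-1}},\qquad
\omega_j=2^{j+8}\sigma_j^2\qquad(j\ge1).
$$

The sequence $\sigma_j$ is decreasing, and direct substitution gives

$$
\omega_j=2^{-j-8}\sigma_{j+1},\qquad
\omega_j^2=\sigma_j^2\sigma_{j+1},\qquad
\sigma_D^2\Lambda=16^{-D-9}.\tag{2}
$$

Let $S=\operatorname{diag}(\sigma_1,\dots,\sigma_D)$, $W=\operatorname{diag}(1,S)$, and $\rho=\rho(z)=\|Sz\|$. Define

$$
H(x)^2:=\tfrac12\big(\xi^2+|\xi|\rho+\rho^2\big)=\tfrac14(|\xi|+\rho)^2+\tfrac14\|Wx\|^2.
$$

Then

$$
\rho/\sqrt2\le H(x)\le(|\xi|+\rho)/\sqrt2\le\|x\|.\tag{3}
$$

The function $H$ will be a ceiling on all gradient norms. For each round, we build a device that reaches the ceiling at that round's iterate and at no other iterate.

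For a point $x$ with $z\ne0$, put $h=H(x)$. Let $\chi=1$ if $\xi\ge0$ and $\chi=-1$ otherwise, and set

$$
q=\Big(\chi\,\frac{2|\xi|+\rho}{4},\ \mu S^2z\Big),\qquad \mu=\frac{2\rho+|\xi|}{4\rho}.
$$

**Lemma 4.** *Let $g$ satisfy $\|g\|=h$ and $\langle g,q\rangle>0$. Put $\alpha=h^2/\langle g,q\rangle$ and $p=g-\alpha q$, and suppose that*

$$
\langle p,x\rangle>2\|p\|\,\|W^{-1}p\|.\tag{4}
$$

*Then the matrix*

$$
A=\frac{qq^\top}{\langle g,q\rangle}+\frac{pp^\top}{\langle p,x\rangle}
$$

*satisfies $0\preceq A\preceq I$, $Ax=g$, and $\|Ay\|<H(y)$ for all $y\notin\operatorname{span}\{x\}$.*

*Sketch of Proof.* Compare $A^2$ with a quadratic minorant of $H^2$ that is exact at $x$. See Appendix E. ∎

The next lemma identifies motions of $z$ that can be realized in this way. Let $e_1,\dots,e_D$ be the standard basis of $\mathbb R^D$. Put $E_j=\operatorname{span}\{e_j,e_{j+1}\}$ for $j<D$, and $E_D=\operatorname{span}\{e_D\}$.

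**Lemma 5.** *Let $z,u\in E_j$, $r=\|z\|>0$, and $|\xi|\le\rho(z)$. Suppose that*

$$
\langle u,z\rangle\ge15\sigma_j^2r^2,\qquad \|u\|\le(\omega_j+16\sigma_j^2)\,r.\tag{5}
$$

*Then $g=\big(\chi\sqrt{h^2-\|u\|^2},\,u\big)$ is well defined and satisfies the hypotheses of Lemma 4. For every $\beta\in(0,1]$, the point $(\xi',z')=x-\beta g$ satisfies $|\xi'|\le\rho(z')$.*

*Sketch of Proof.* The left side of (4) is at least $6\sigma_j^2r^2$, and the right side is at most $2.4\sigma_j^2r^2$. See Appendix F. ∎

The coordinate $\xi$ carries almost all of the selected gradient's norm, so it decides the ranking. The small remainder $u$ can then rotate $z$ from $e_{j+1}$ to $e_j$. This raises the scores from order $\sigma_{j+1}$ to order $\sigma_j$.

**Theorem 2.** *For every $d\ge2$, $m\ge1$, $K\ge1$, and schedule satisfying Assumption 3, there is a least-squares instance with $2mK$ devices, each of rank at most two, such that every selected set is unique and*

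$$
F(x_K)\ge2^{-24}\Lambda^{-1/2^{d-1}}.
$$

*Sketch of Proof.* The trajectory first waits on one coordinate axis. It then rotates through successive axes and reaches $e_1$ exactly at time $K$. Lemmas 4 and 5 provide a winning device for each round. See Appendix G. ∎

**Corollary 1.** *The following statements hold.*

1. *For $m=1$, we have $\mathcal E_{\rm ls}(d)=\Theta(\Lambda^{-1/2^{d-1}})$ with absolute constants. For each fixed $d$, the same rate holds uniformly in $m$.*
2. *If $K\ge4$ and $d\ge1+\log_2\log_2K$, then $\mathcal E_{\rm ls}(d)\ge2^{-25}$ for every schedule.*
3. *On every instance, $\bar x=\sum_{t<K}\beta_tx_t/\sum_{t<K}\beta_t$ satisfies $F(\bar x)\le\Lambda^{-1/2}$. On some two-dimensional least-squares instance, every convex combination of the iterates has error at least $2^{-24}\Lambda^{-1/2}$.*

*Proof.* Part 1 combines Theorems 1 and 2. Part 2 follows from $\Lambda\le K$ and $K^{-1/\log_2K}=1/2$.

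For part 3, Lemma 1 gives $F(x_t)\le N(x_t)\le1$ and $\sum_t\beta_tN(x_t)^2\le1$. Convexity and the Cauchy–Schwarz inequality give the upper bound. The lower bound is proved at the end of Appendix G. ∎

Averaging therefore removes the dependence on dimension, but it does not recover the rate of uniform sampling.

## V. Greedy Selection over Smooth Convex Losses

For general losses, $N$ need not be convex, so the argument of Section IV-A is unavailable. We use instead the fact that a point with small scores attracts the iterates whenever their own scores are large.

**Lemma 6.** *If $\|y\|\le1$ and $N(x_t)^2\ge8N(y)$, then $\|x_{t+1}-y\|\le\|x_t-y\|$.*

*Proof.* For $i\in\mathcal S_t$, put $a=\nabla f_i(x_t)$ and $b=\nabla f_i(y)$. We have $\|a\|\le1$ and $\|x_t-y\|\le2$. Co-coercivity, stated as (6) in Appendix A, gives

$$
\langle a,x_t-y\rangle\ge\|a-b\|^2+\langle b,x_t-y\rangle\ge\|a\|^2-4\|b\|.
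$$

Averaging over $\mathcal S_t$ yields

$$
\langle g_t,x_t-y\rangle\ge N(x_t)^2-4N(y)\ge\tfrac12N(x_t)^2\ge\tfrac12\|g_t\|^2.
$$

Now expand $\|x_t-\beta_tg_t-y\|^2$ and use $\beta_t\le1$. ∎

A long rebound of the scores thus produces a sequence that never moves away from its earlier points. Such sequences are short.

**Lemma 7.** *Let $y_0,\dots,y_k\in\mathbb R^d$ be distinct, and suppose that*

$$
\|y_{l+1}-y_i\|\le\|y_l-y_i\|\qquad\text{whenever } 0\le i<l<k.
$$

*Then $k<2^{14}d$.*

*Sketch of Proof.* After normalization, the increments have a Gram matrix with trace at least $k/16$ and squared Frobenius norm at most $53k$. Its rank is at most $d$. See Appendix H. ∎

The bound does not depend on the distances between the points. This is why it yields a polynomial rate in every fixed dimension.

**Theorem 3.** *Let $k=2^{14}d$. Under Assumptions 1–3,*

$$
2^{-24}\Lambda^{-1/2^{d-1}}\le\mathcal E_{\rm cvx}(d)\le16\,\Lambda^{-1/2^{k+1}}.
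$$

*For least-squares instances with $m=1$ and all ranks at most one, we also have $F(x_K)\le4^k\Lambda^{-1/2}$.*

*Sketch of Proof.* Record the last upward crossings of the levels defined by $\delta_{j+1}=4\sqrt{\delta_j}$. By Lemma 6, these iterates satisfy the hypothesis of Lemma 7. For rank one, geometrically spaced levels suffice. See Appendix I. ∎

The last statement shows that, for $m=1$, two samples per device are necessary for the exponent to decay with the dimension.

## VI. Extension to Local Solvers

On least squares, many local solvers move from $x$ to $x-\varphi(A_i)x$ for a scalar function $\varphi$. Suppose that the server ranks and averages the updates $\varphi(A_i)x$ in place of the gradients in (1). Let $\mathcal E_\varphi(d)$ be the resulting worst-case value of the original objective $F(x_K)$.

**Corollary 2.** *Let $\varphi:[0,1]\to[0,1]$ be continuous, with $c_1a\le\varphi(a)\le c_2a$ for constants $c_1,c_2>0$. Then*

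$$
2^{-24}\,\frac{c_1}{c_2}\,\Lambda^{-1/2^{d-1}}\le\mathcal E_\varphi(d)\le\frac{2^{19}\kappa}{c_1}\,\Lambda^{-1/2^{d-1}}.
$$

*Proof.* For the upper bound, apply Theorem 1 to the matrices $\varphi(A_i)$ and use $A_i\preceq\varphi(A_i)/c_1$.

For the lower bound, note that $c_1\le1$. Let $B_i$ be the matrices given by Theorem 2 for the schedule $c_1\beta_t$, whose effective horizon is at most $\Lambda$. The range of $\varphi$ contains $[0,c_1]$. Choosing preimages of the eigenvalues therefore gives matrices $0\preceq A_i\preceq I$ with $\varphi(A_i)=c_1B_i$. The two algorithms produce the same iterates, and $A_i\succeq(c_1/c_2)B_i$. ∎

Table II lists three examples.

**Table II. Local Solvers Covered by Corollary 2**

| Local solver | $\varphi(a)$ | $c_1$ | $c_2$ |
|---|---|---|---|
| $\tau$ gradient steps of size $\eta\in(0,1]$ | $1-(1-\eta a)^\tau$ | $\eta$ | $\tau\eta$ |
| Proximal step with weight $\lambda>0$ | $a/(a+\lambda)$ | $1/(1+\lambda)$ | $1/\lambda$ |
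| Meta-gradient [15] with inner step $\eta\in[0,1)$ | $a(1-\eta a)^2$ | $(1-\eta)^2$ | $1$ |

With $m=1$ and $\beta_t=1$, the first two rows are budgeted and regularized continual regression under the maximum-distance ordering with repetition. Exact local minimization corresponds to the discontinuous function $\varphi(a)=\mathbf 1\{a>0\}$, for which the dimension-free bound of [3] holds. No such bound holds for any fixed finite $\tau$ or positive $\lambda$.

## VII. Conclusion

We determined the worst-case last-iterate rate of greedy gradient-norm selection on consistent least squares. Its exponent is exactly $2^{1-d}$. For smooth convex interpolating losses, the exponent is $2^{-\Theta(d)}$. These are worst-case statements, and we have not optimized their constants.

Three questions remain. We have not identified the constant in $\Theta(d)$ for convex losses. Our hard instances use a number of devices that grows with $K$, so the rate for a fixed population may be better. The lower bound also does not cover stepsizes that adapt to the observed scores.

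## Appendix A: Proof of Lemma 1

Every convex function $f$ with a $1$-Lipschitz gradient satisfies the co-coercivity inequality [16, Theorem 2.1.5]

$$
\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|\nabla f(x)-\nabla f(y)\|^2.\tag{6}
$$

The function $N$ is $1$-Lipschitz and $N(0)=0$, so $N(x)\le\|x\|$. Since $\|g_t\|\le N(x_t)$ and $\beta_t\le1$, we also get $N(x_{t+1})\le2N(x_t)$.

The mean of all $n$ gradient norms is at most the mean of the largest $m$. Hence convexity gives

$$
F(x)\le\frac1n\sum_i\langle\nabla f_i(x),x\rangle\le\|x\|N(x).
$$

Inequality (6) with $y=0$ and Jensen's inequality give $\langle g_t,x_t\rangle\ge N(x_t)^2$. Therefore

$$
\|x_{t+1}\|^2\le\|x_t\|^2-(2\beta_t-\beta_t^2)N(x_t)^2\le\|x_t\|^2-\beta_tN(x_t)^2.
$$

Summing gives $\sum_{t<K}\beta_tN(x_t)^2\le1$. Together with $N(x_t)\le1$, this proves the last claim. ∎

## Appendix B: Proof of Lemma 2

Let $V_j=\operatorname{span}\{v_j,\dots,v_d\}$. By the Hahn–Banach theorem, some $w\in V_j$ satisfies $\langle w,v_j\rangle=\sigma_j$ and $|\langle w,y\rangle|\le N(y)$ on $V_j$. Since $N(y)\le\sigma_j\|y\|$ on $V_j$, we have $\|w\|\le\sigma_j$. This forces $w=\sigma_jv_j$.

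Taking $y=Q_{j-1}x$ gives $\sigma_j|\langle v_j,x\rangle|\le N(Q_{j-1}x)$. By the triangle inequality, $N(Q_jx)\le2N(Q_{j-1}x)$. Induction yields $\sigma_j|\langle v_j,x\rangle|\le2^{j-1}N(x)$, and hence

$$
\sigma_j\|P_jx\|\le\sum_{l\le j}\sigma_l|\langle v_l,x\rangle|\le2^jN(x).
$$

The inequalities $\sigma_1\le\nu\le1$ follow from the definitions. Since $\|A_iy\|\le mN(y)\le m\sigma_1\|y\|$, we have $\nu\le m\sigma_1$. Finally, averaging $\|A_i\|\le\operatorname{tr}A_i\le\sum_l\|A_iv_l\|$ over any $m$ devices gives $\nu\le d\sigma_1$. ∎

## Appendix C: Proof of Lemma 3

Put $T=2^{2j+3}\nu M_j/\sigma_j^2$. Since $\sigma_j\le\nu\le1$,

$$
T\ge2^{j+1}M_j/\sigma_j\ge M_j.\tag{7}
$$

Lemma 2 gives $\|P_jx_s\|\le2^j\delta/\sigma_j\le T$.

Fix $s\le t<K$, and write $y=P_jx_t$, $y'=Q_jx_t$, and $\bar A=\frac1m\sum_{i\in\mathcal S_t}A_i$. Then

$$
P_jx_{t+1}=P_j\big[(I-\beta_t\bar A)y-\beta_t\bar Ay'\big].
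$$

We have $\|\bar Ay'\|\le N(y')\le M_j$ and $(I-\beta_t\bar A)^2\preceq I-\beta_t\bar A$. Thus

$$
\|P_jx_{t+1}\|\le\sqrt{\|y\|^2-\beta_t\,y^\top\bar Ay}+\beta_tM_j.\tag{8}
$$

If $\|y\|\le T$, the right side is at most $2T$.

Suppose instead that $\|y\|>T$. By the greedy choice of $\mathcal S_t$, Lemma 2, and (7),

$$
\frac1m\sum_{i\in\mathcal S_t}\|A_iy\|\ge N(x_t)-M_j\ge2^{-j}\sigma_j\|y\|-M_j\ge2^{-j-1}\sigma_j\|y\|.
$$

Since $\|A_iy\|^2\le\|A_i\|\,y^\top A_iy$, the Cauchy–Schwarz inequality bounds the square of the left side by $\nu\,y^\top\bar Ay$. Hence

$$
y^\top\bar Ay\ge4^{-j-1}\sigma_j^2\|y\|^2/\nu\ge2M_j\|y\|.
$$

The square root in (8) is then at most $\|y\|-\beta_tM_j$, so $\|P_jx_{t+1}\|\le\|y\|$.

By induction, $\|P_jx_t\|\le2T$ for all $s\le t\le K$. ∎

## Appendix D: Proof of Theorem 1

By Lemma 1, $\|x_t\|\le1$ and $M_j\le1$. For $t\ge s$, Lemmas 1 and 2 give

$$
N(Q_{d-1}x_t)\le\sigma_d\|x_t\|\le\sigma_d\|x_s\|\le2^d\delta.
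$$

Thus $M_{d-1}\le2^d\delta$.

For $1\le j<d$, we have $N(Q_{j-1}x_t)\le N(Q_jx_t)+\sigma_j\|P_jx_t\|$. If $\sigma_j=0$, this gives $M_{j-1}\le M_j$. Otherwise, Lemma 3 gives

$$
M_{j-1}\le M_j+\min\{\sigma_j,\ 4^{j+2}\nu M_j/\sigma_j\}.\tag{9}
$$

Bound the minimum by the geometric mean, and use $\nu\le1$ and $M_j\le1$. In both cases,

$$
M_{j-1}\le2^{j+3}\sqrt{M_j}.
$$

Since $2^{j+3}\sqrt{4^{j+5}}=4^{j+4}$, downward induction yields

$$
M_j\le4^{j+5}\delta^{1/2^{d-1-j}},\qquad1\le j\le d-1.
$$

For the final step, use $\nu\le\kappa\sigma_1$ in (9):

$$
M_0\le65\kappa M_1\le2^{19}\kappa\,\delta^{1/2^{d-2}}.
$$

This bound also holds if $\sigma_1=0$, and it proves the first claim. For the second, take $s$ from Lemma 1 and $\delta=\Lambda^{-1/2}$, and use $F(x_K)\le N(x_K)$. ∎

## Appendix E: Proof of Lemma 4

Put $w=(\chi,S^2z/\rho)$ and $B=\frac14(ww^\top+W^2)$. For any $y=(\tilde\xi,\tilde z)$, the Cauchy–Schwarz inequality gives $|\langle w,y\rangle|\le|\tilde\xi|+\rho(\tilde z)$, with equality at $y=x$. Consequently,

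$$
y^\top By\le H(y)^2,\qquad Bx=q,\qquad\langle q,x\rangle=h^2.
$$

It follows that $Ax=\alpha q+p=g$. Also, $\langle p,g\rangle=h^2-\alpha\langle q,g\rangle=0$.

Write $y=ax+y'$ with $\langle q,y'\rangle=0$. Then $Ay=ag+p\,\langle p,y'\rangle/\langle p,x\rangle$, and these two terms are orthogonal. Suppose that $y'\ne0$. Using $|\langle p,y'\rangle|\le\|W^{-1}p\|\,\|Wy'\|$ and (4), we obtain

$$
\begin{aligned}
\|Ay\|^2&=a^2h^2+\frac{\|p\|^2\langle p,y'\rangle^2}{\langle p,x\rangle^2}
<a^2h^2+\tfrac14\|Wy'\|^2\\
&\le a^2h^2+y'^\top By'=y^\top By\le H(y)^2.
\end{aligned}
$$

If $y'=0$, then $\|Ay\|=H(y)$. So (3) gives $\|A\|\le1$. Both denominators in the definition of $A$ are positive, and hence $A\succeq0$. ∎

## Appendix F: Proof of Lemma 5

Write $\sigma=\sigma_j$ and $\omega=\omega_j$. Since $z\in E_j$, we have $\sigma_{j+1}r\le\rho\le\sigma r$ and $\|S^2z\|\le\sigma\rho$. The definition of $\omega$ and (2) give $512\sigma^2\le\omega\le\sigma_{j+1}/512$. Thus (5) implies

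$$
\|u\|\le1.05\,\omega r\le\rho/256.
$$

Since $|\xi|\le\rho$, we have $\rho^2/2\le h^2\le3\rho^2/2$ and $0<\mu\le3/4$. Therefore $\gamma:=\sqrt{h^2-\|u\|^2}\ge0.7\rho$, and

$$
\langle g,q\rangle\ge\gamma\rho/4-\|u\|\rho\ge\rho^2/6.
$$

It follows that $0<\alpha\le9$ and $\alpha\mu\le7$.

*Verification of (4).* Write $p=(p_0,\bar p)$, where $\bar p=u-\alpha\mu S^2z\in E_j$. Then

$$
\|\bar p\|\le(\omega+23\sigma^2)r\le1.05\,\omega r.
$$

The definition of $\alpha$ gives $\langle p,g\rangle=0$, so

$$
|p_0|=\frac{|\langle\bar p,u\rangle|}{\gamma}\le\frac{\|\bar p\|\,\|u\|}{0.7\rho}.
$$

This has two consequences. First, $|p_0|\le\|\bar p\|/100$, so $\|p\|^2\le1.2\,\omega^2r^2$. Second, $|p_0\xi|\le2\omega^2r^2\le2\sigma^2r^2$ by (2). Hence

$$
\langle p,x\rangle=\langle u,z\rangle-\alpha\mu\rho^2+p_0\xi\ge(15-7-2)\sigma^2r^2=6\sigma^2r^2.
$$

On the other hand, $\bar p\in E_j$ and (2) give

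$$
2\|p\|\,\|W^{-1}p\|\le2\|p\|^2/\sigma_{j+1}\le2.4\,\sigma^2r^2.
$$

This proves (4).

*Preservation of $|\xi|\le\rho$.* We have $\rho(z')\ge\rho-\beta\|u\|\ge(1-\beta/256)\rho$ and $|\xi'|=\big||\xi|-\beta\gamma\big|$. Moreover,

$$
|\xi|-\beta\gamma\le(1-0.7\beta)\rho,\qquad
\beta\gamma-|\xi|\le h-|\xi|\le\rho/\sqrt2,
$$

where the last step uses (3). Both bounds are at most $(1-\beta/256)\rho$. ∎

## Appendix G: Proof of Theorem 2

*Step 1: Partition of the rounds.* Call the sum of the stepsizes in a set of rounds its weight. Starting from the last round, form intervals $I_1,I_2,\dots$ as follows.

- If $j<D$ and the unassigned rounds have weight at least $2/\omega_j$, let $I_j$ be their shortest final segment of weight at least $2/\omega_j$.
- Otherwise, set $J=j$, let $I_J$ contain all unassigned rounds, and stop. This interval may be empty.

In time order, the intervals are $I_J,\dots,I_1$. Let $\Lambda_j$ be the weight of $I_j$. Then $\Lambda_j\ge2/\omega_j$ for $j<J$. Since $\beta_t\le1$ and $\omega_j\le1$, every interval with $j<D$ has $\Lambda_j\le3/\omega_j$. By (2),

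$$
\sum_{j\le J}16\sigma_j^2\Lambda_j\le\sum_{j\ge1}\frac{3}{2^{j+4}}+16\sigma_D^2\Lambda\le\frac14.\tag{10}
$$

*Step 2: The trajectory.* Start at $x_0=(0,e_J)$, and write $x_t=(\xi_t,z_t)$ and $r_t=\|z_t\|$. In each round $t\in I_j$, we specify a vector $u_t\in E_j$ satisfying (5). We then take $g_t$ from Lemma 5 and set $x_{t+1}=x_t-\beta_tg_t$. The lemma maintains $|\xi_t|\le\rho(z_t)$ throughout.

For $t\in I_J$, take $u_t=a_tz_t$ with $a_t\in[15\sigma_J^2,16\sigma_J^2]$. Every such choice satisfies (5). As $a_t$ varies, $x_{t+1}$ takes infinitely many values on the sphere of radius $\beta_tH(x_t)$ around $x_t$. A line meets a sphere at most twice. We can therefore choose $a_t$ so that $x_{t+1}$ is not parallel to any of $x_0,\dots,x_t$.

For $t\in I_j$ with $j<J$, prescribe

$$
z_t=r_t(\cos\phi_t\,e_{j+1}+\sin\phi_t\,e_j).
$$

Here the angle is zero at the start of the interval, and

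$$
\phi_{t+1}=\phi_t+\frac{\pi\beta_t}{2\Lambda_j},\qquad r_{t+1}=(1-16\sigma_j^2\beta_t)\,r_t.
$$

The interval ends on the positive $e_j$ axis, which is where the next one starts. Set $u_t=(z_t-z_{t+1})/\beta_t$. The angle increment is at most $\beta_t\omega_j$, so

$$
\langle u_t,z_t\rangle\ge\frac{r_t^2-r_tr_{t+1}}{\beta_t}=16\sigma_j^2r_t^2,\qquad
\|u_t\|\le(16\sigma_j^2+\omega_j)\,r_t.
$$

Thus (5) holds in these rounds as well.

The vectors $z_{t+1}$ produced by the rotations lie in the nonnegative orthant. Their directions are pairwise distinct and differ from $e_J$. Hence no two of $x_0,\dots,x_K$ are parallel.

We have $z_K=r_Ke_1$. By (10) and the inequality $\prod_t(1-b_t)\ge1-\sum_tb_t$ for $b_t\in[0,1]$, we also have $r_t\ge3/4$ for all $t$.

*Step 3: The devices.* For each $t<K$, let $A^{(t)}$ be the matrix given by Lemma 4 for $(x_t,g_t)$, and create $m$ devices with this matrix. Create $mK$ further devices with the matrix

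$$
A^\circ=\frac{\sigma_1}{2}\,(0,e_1)(0,e_1)^\top.
$$

All these matrices have rank at most two and lie between $0$ and $I$. At $x_t$, we have $\|A^{(t)}x_t\|=H(x_t)$. For $t'\ne t$, Lemma 4 gives $\|A^{(t')}x_t\|<H(x_t)$. Also, $\|A^\circ x_t\|\le\rho(z_t)/2<H(x_t)$ by (3).

The server therefore selects exactly the $m$ copies of $A^{(t)}$, whose gradient is $g_t$. By induction, algorithm (1) follows the prescribed trajectory.

*Step 4: The final error.* Half of the devices have matrix $A^\circ$, and all losses are nonnegative. Thus every $x=(\xi,z)$ with $\langle z,e_1\rangle\ge3/4$ satisfies

$$
F(x)\ge\frac{\sigma_1}{8}\cdot\frac9{16}\ge\frac{\sigma_1}{16}=2^{-24}\Lambda^{-1/2^{d-1}}.\tag{11}
$$

This applies to $x_K$ and proves the theorem.

When $d=2$, we have $z_t=r_te_1$ for every $t$. Then (11) applies to every convex combination of the iterates, which completes the proof of Corollary 1. ∎

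## Appendix H: Proof of Lemma 7

Assume $k\ge1$, and translate so that $y_k=0$. For $0\le l<k$, put $u_l=y_{l+1}-y_l$ and $\Delta_l=\operatorname{diam}\{y_l,\dots,y_k\}$. By hypothesis, all points after $y_l$ lie within distance $\|u_l\|$ of it. Hence $0<\|u_l\|\le\Delta_l\le2\|u_l\|$.

Let $r_l$ be the integer power of two in $[\Delta_l,2\Delta_l)$. The sequence $r_l$ is nonincreasing, and

$$
r_l/4\le\|u_l\|\le r_l,\qquad\|y_l\|\le r_l.\tag{12}
$$

Group the indices with equal $r_l$ into consecutive blocks $c=1,2,\dots$. Let $l_c$ be the first index of block $c$ and $R_c$ its common value of $r_l$. Then $R_{c+1}\le R_c/2$.

*Step 1: A Bessel inequality.* Put $w_c=y_{l_c}/R_c$, so that $\|w_c\|\le1$. For $c<c'$, the hypothesis gives $\|y_{l_c}\|\le\|y_{l_{c'}}-y_{l_c}\|$. Expanding yields $2\langle y_{l_c},y_{l_{c'}}\rangle\le R_{c'}^2$. Hence

$$
\langle w_c,w_{c'}\rangle\le2^{-|c-c'|}\qquad\text{for all } c,c'.
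$$

The symmetric matrix on the right has row sums at most three. So $\|\sum_ca_cw_c\|^2\le3\sum_ca_c^2$ whenever all $a_c\ge0$. Splitting general coefficients into positive and negative parts gives the same bound with constant six. Passing to the adjoint map,

$$
\sum_c\langle w_c,v\rangle^2\le6\|v\|^2\qquad\text{for all } v.\tag{13}
$$

*Step 2: The decreases in distance.* For $i<l<k$, define

$$
\Gamma_{l,i}=\|y_l-y_i\|^2-\|y_{l+1}-y_i\|^2\ge0.
$$

We claim that

$$
\sum_{l>i}\big(\Gamma_{l,i}/r_l\big)^2\le50\,r_i^2.\tag{14}
$$

Within each block, we bound the sum of squares by the square of the sum. Telescoping gives $\sum_{l>i}\Gamma_{l,i}\le\|u_i\|^2\le r_i^2$. So the block containing $i$ contributes at most $r_i^2$ to (14).

For a later block $c$, telescoping gives

$$
\sum_{l\ge l_c}\Gamma_{l,i}=\|y_{l_c}-y_i\|^2-\|y_i\|^2\le R_c\big(R_c+2|\langle w_c,y_i\rangle|\big).
$$

That block therefore contributes at most $2R_c^2+8\langle w_c,y_i\rangle^2$. By (12) and (13), the later blocks together contribute at most $\frac23r_i^2+48r_i^2$. This proves (14).

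*Step 3: The rank bound.* Let $G$ be the $k\times k$ Gram matrix of the vectors $u_l/r_l$. For $l\ge i+2$,

$$
2\langle u_l,u_i\rangle=\Gamma_{l,i+1}-\Gamma_{l,i}.
$$

Both terms on the right are nonnegative, so $4\langle u_l,u_i\rangle^2\le\Gamma_{l,i+1}^2+\Gamma_{l,i}^2$. By (14),

$$
\sum_{l\ge i+2}G_{li}^2\le\frac{50r_{i+1}^2+50r_i^2}{4r_i^2}\le25.
$$

At most $3k$ entries have $|l-i|\le1$, and each has absolute value at most one. Thus $\|G\|_F^2\le53k$. Also, $\operatorname{tr}G\ge k/16$ by (12). Since $G$ has rank at most $d$, the Cauchy–Schwarz inequality for its eigenvalues gives

$$
k^2/256\le(\operatorname{tr}G)^2\le d\,\|G\|_F^2\le53\,dk.
$$

Therefore $k\le13568\,d<2^{14}d$. ∎

## Appendix I: Proof of Theorem 3

The lower bound follows from Theorem 2. For the upper bound, let $\delta_0=\Lambda^{-1/2}$ and $\delta_{j+1}=4\sqrt{\delta_j}$. This sequence is increasing, and

$$
\delta_k=16(\delta_0/16)^{1/2^k}\le16\,\Lambda^{-1/2^{k+1}}.
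$$

Since $F(x_K)\le N(x_K)$, it suffices to show that $N(x_K)\le\delta_k$.

Suppose otherwise. Then $\delta_k<1$, so $\delta_{j+1}\ge4\delta_j$ for $j<k$. For $0\le j\le k$, let $t_j-1$ be the last time $t\le K$ at which $N(x_t)\le\delta_j$. Such a time exists by Lemma 1, and it is smaller than $K$. Clearly $t_0\le\dots\le t_k$.

Put $y_j=x_{t_j}$. Lemma 1 gives

$$
\delta_j<N(y_j)\le2\delta_j,
$$

so the points $y_j$ are distinct. If $i<l$ and $t_l\le t<K$, then

$$
N(x_t)^2>\delta_l^2\ge\delta_{i+1}^2=16\delta_i\ge8N(y_i).
$$

By Lemma 6, the distance from $x_t$ to $y_i$ is nonincreasing from time $t_l$ onward. Hence $y_0,\dots,y_k$ satisfy the hypothesis of Lemma 7. This contradicts $k=2^{14}d$.

Now let $m=1$ and let every matrix have rank at most one. Write the matrix selected in round $t$ as $aa^\top$. If $N(x_t)>2N(y)$, then $|\langle a,y\rangle|\le\frac12|\langle a,x_t\rangle|$. Consequently,

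$$
\langle g_t,x_t-y\rangle\ge\tfrac12\langle a,x_t\rangle^2\ge\tfrac12\|g_t\|^2,
$$

and so $\|x_{t+1}-y\|\le\|x_t-y\|$.

Repeat the crossing argument with $\delta_j=4^j\Lambda^{-1/2}$. For $i<l$ and $t\ge t_l$, we now have $N(x_t)>4\delta_i\ge2N(y_i)$, so Lemma 7 applies again. This gives $F(x_K)\le N(x_K)\le4^k\Lambda^{-1/2}$. ∎
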